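# Dynamic Matrix Completion below the Degrees of Freedom: Sharp Exponents for Fixed Designs and Gaussian Autoregressive Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling over time helps to recover an evolving low-rank matrix when new entries keep arriving. We study the opposite case, in which the same entries are read at every time and are far fewer than the degrees of freedom. The matrix is $m\times m$ of rank $r$. Its factors have independent stationary Ornstein–Uhlenbeck coordinates of known law, and it is sampled at frequency $T$ over a unit interval in Gaussian noise of fixed variance.

Let $r\to\infty$ with $r^2\le m$ and $\log m=r^{o(1)}$, and let a random design contain about $r^\alpha$ entries per row, where $0<\alpha<1$. We show that recovery has a threshold at $T=r^{\theta(\alpha)+o(1)}$, where $\theta$ is the linear interpolation of $2/\alpha-2$ at $\alpha=1,\frac12,\frac14,\ldots$. Above the threshold, a polynomial-time algorithm has vanishing relative error. Below it, no estimator asymptotically improves on the zero matrix, under any design with at most $2r^\alpha$ entries in each row and column. Over fixed designs of the same size with no degree restriction, the optimal exponent is $2(1-\alpha)$.

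## 1 Introduction

An $m\times m$ matrix of rank $r$ has $r(2m-r)$ degrees of freedom, and this number is the benchmark for sample size in matrix completion (Candès and Recht, 2009; Koltchinskii et al., 2011). For a matrix that evolves, one hopes that more time points can make up for fewer entries per time point.

Several works confirm this hope when the sampled positions change. Xu and Davenport (2016) treat a factor that follows a random walk, and Zhou (2018) treats Hölder curves. For twice differentiable curves observed at $n$ entries on each of $T$ occasions, Chen, Yang and Yao (2023) obtain a mean squared error of order $\{rm\log m/(nT)\}^{4/5}$. They also study dependent designs, including one that retains a fraction of the sampled positions from each time to the next. Their bound deteriorates as the dependence grows, and gives nothing when all positions are retained.

That limiting case describes a fixed panel or a set of installed sensors:
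$$
Y_{ij}(l/T)=M_{ij}(l/T)+\sigma\xi_{ijl},\qquad (i,j)\in\Omega,\quad l=0,\ldots,T. \tag{1}
$$
Averaging now removes noise but reveals no new entry. If $|\Omega|<r(2m-r)$, even a generic constant matrix is unidentifiable, so smoothness cannot help. We ask whether time can still replace entries when the factors move randomly, and at what price. Gaussian Markov dynamics are a standard choice for such factors; see Zhao et al. (2024) and the references there.

Our contributions, all under the Gaussian model of Section 2 and the growth conditions in the abstract, are as follows.

First, we give a polynomial-time algorithm that recovers the whole matrix from a fixed random set of about $r^\alpha m$ entries, for any $\alpha\in(0,1)$, with $T$ polynomial in $r$. It uses the fluctuations that smoothing discards.

Second, we prove that its requirement on $T$ has the optimal exponent, among all estimators and all designs of comparable maximum degree. With $\Delta$ entries per row, the threshold is $(r/\Delta)^4$ for $r^{1/2}\le\Delta\le r$ and $r^{10}/\Delta^{16}$ for $r^{1/4}\le\Delta\le r^{1/2}$. It continues through infinitely many phases.

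Third, for the best fixed design of $n$ entries, the threshold is $n\sqrt T\approx rm$. Thus concentrating the entries in a few full rows and columns is polynomially better than spreading them evenly.

Fixed masks also appear in dynamical sampling, where deterministic linear dynamics carry hidden coordinates into view (Chung et al., 2026; Gong, 2026). In our model distinct entries are uncorrelated at all lags, so no linear estimator can predict an unobserved entry.

The use of quadratic variation as an additional observation is known in filtering (Picard, 1993; Crisan et al., 2009). Our temporal filter is a form of pre-averaging (Jacod et al., 2009), and applying it twice resembles the estimation of volatility of volatility (Li et al., 2022). Those results concern a fixed dimension, whereas the thresholds here come from the joint growth of rank, degree and frequency. We also borrow sums over paths from sparse matrix estimation (Borgs et al., 2017; Stephan and Zhu, 2023) and disjoint layers from color-coding (Alon et al., 1995). The lower bound combines the Bayesian information inequality of Bobrovsky and Zakai (1976) with infinitesimal rotations of Brownian increments (Driver, 1992; Cruzeiro and Malliavin, 1996).

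Section 2 describes the method and Section 3 states the results. The proofs follow the references.

## 2 Methodology and Algorithm

We regard the rows and columns as the $2m$ vertices of a bipartite graph with edge set $\Omega$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product.

**Assumption 1.** The vertices carry independent stationary processes $z_a(s)\in\mathbb R^r$ with $dz_a=-\frac12z_a\,ds+dW_a$, where the $W_a$ are standard Brownian motions. The matrix is $M(s)=U(s)V(s)^\top/\sqrt r$, where $U$ and $V$ collect the row and column vectors.

**Assumption 2.** The $\xi_{ijl}$ are independent standard normal, and $\sigma>0$ is fixed. The factors, noise and design are mutually independent.

At the observation times the factors form Gaussian AR(1) sequences. Each entry of $M$ has variance one and autocorrelation $e^{-|s-s'|}$. For a given observation time $t$, we use the risk
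$$
\mathcal R(\widehat M)=m^{-2}\,\mathbb E\|\widehat M-M(t)\|_F^2 .
$$
The zero estimator has risk one.

**Example 1** (Random fixed design). Each entry belongs to $\Omega$ independently with probability $\Delta/m$.

**Example 2** (Cross design). The set $\Omega$ is the union of $\Delta$ full rows, $\Delta$ full columns and a sample as in Example 1.

To explain the method, put $x_{ab}=\langle z_a,z_b\rangle/\sqrt r$ for any two vertices. For distinct $a,b,c$, the quadratic covariation satisfies
$$
d[x_{ab},x_{bc}]=r^{-1/2}x_{ac}\,ds .
$$
Two adjacent series therefore give a weak observation of the pair that joins their outer endpoints. Repeating this step doubles the distance covered, at a loss of time resolution. We stop when each vertex reaches more than $r$ others, and then apply a spectral method.

For an integer $k\ge0$, define
$$
D=2^k,\qquad \tau_j=r(r^2T)^{-1/2^{j+1}},\qquad
\rho=\frac{\Delta^{2D}}{r^2\tau_k}=\left(\frac{T\Delta^{4D^2}}{r^{6D-2}}\right)^{1/(2D)}. \tag{2}
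$$
Thus $\tau_0=T^{-1/2}$ and $\tau_{j+1}^2=r\tau_j$. The number $\rho$ is the effective signal-to-noise ratio. Starting from $b_0=1/T$, set
$$
\nu_j=\lceil\tau_j/(2b_j)\rceil,\qquad h_j=2\nu_jb_j,\qquad b_{j+1}=4h_j .
$$
The filter at level $j$ has weights $a_0,\ldots,a_{4\nu_j-1}$. They are constant on four consecutive groups of $\nu_j$ indices, with values
$$
\nu_j^{-1}(-1,\ \gamma_j,\ -\gamma_j,\ 1),\qquad \gamma_j=1+2\cosh h_j .
$$
The polynomial $x^3-\gamma_jx^2+\gamma_jx-1$ has roots $1$ and $e^{\pm h_j}$. Hence, with $s_u=2ub_j$,
$$
\sum_ua_u=\sum_ua_ue^{s_u}=\sum_ua_ue^{-s_u}=0. \tag{3}
$$

The process is stationary and reversible. In the algorithm we therefore measure time from $t$ toward the farther end of the interval. The target is then $M(0)$, and data are available on $[0,1/2]$.

**Algorithm 1** (Completion by repeated covariation, for Example 1). If $\rho$ or $r$ is below a large constant depending on $k$, return zero. Otherwise proceed as follows.

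1. Define $p$ by $1-(1-p)^2=\Delta/m$. Assign each entry of $\Omega$ to $\Omega'$ only, $\Omega''$ only, or both, with probabilities proportional to $1-p$, $1-p$ and $p$. Then $\Omega'$ and $\Omega''$ are independent Bernoulli($p$) designs.

2. Split the rows into $D+1$ groups of nearly equal size, and do the same for the columns. For each group $\mathcal V_0$, choose a chain $\mathcal V_0,\ldots,\mathcal V_{2D}$ of distinct groups that alternate between rows and columns. Run steps 3 and 4 on each chain.

3. For two consecutive groups, let $S(s)$ be the matrix of observations between them at time $s$, with zeros outside $\Omega'$. For $j=0,\ldots,k$, pair off consecutive segments of length $2^j$. If their statistics are $S$ and $S'$, give their union the statistic
$$
S^{\rm new}(s)=\chi_j\Big\{\sum_ua_uS(s+s_u)\Big\}\Big\{\sum_ua_uS'(s+s_u+b_j)\Big\}. \tag{4}
$$

4. For the statistic $S$ of the whole chain, form $H=L^{-1}\sum_{u=0}^{L-1}S(ub_{k+1})$, where $L=\lfloor\rho^{-1/2}/b_{k+1}\rfloor$. Compute the projection onto its $r$ leading left singular vectors.

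5. Let $\widehat P_U$ and $\widehat P_V$ be the direct sums of these projections over the row groups and the column groups. Return
$$
\widehat M=\widehat P_U\{p^{-1}\mathbf 1_{\Omega''}\circ Y(0)\}\widehat P_V .
$$

The nonzero scalars $\chi_j$ are chosen in the proof and do not affect the output. For fixed $k$, the algorithm uses $O(T)$ matrix sums and products and $2D+2$ singular value decompositions.

## 3 Theoretical Guarantees

Assumptions 1 and 2 hold throughout, with $m\ge3$, $r\le m$ and $\Delta\ge1$. The positive constants $c,C$ depend only on $k$ and $\sigma$.

### 3.1 Error bound for a random fixed design

**Theorem 1.** In Example 1, suppose that $m\ge r^2$ and $\sqrt r\le\Delta^D\le r$. Then Algorithm 1 satisfies
$$
\mathcal R(\widehat M)\le C(\log m)^C\left\{\rho^{-1/2}+\frac r{\Delta^{2D}}+\frac1\Delta\right\}.
$$

The static requirement $\Delta\gtrsim r$ is replaced, up to logarithms, by $\Delta^{2D}\gg r$. The price is paid in $T$ through $\rho$.

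### 3.2 Lower bound and phase transition

**Theorem 2.** Let $\Omega$ be any design with at most $2\Delta$ entries in each row and column. Suppose that $\Delta^D\le cr$ and $\log(mT)\le cr$. Then every estimator satisfies
$$
\mathcal R(\widehat M)\ge\frac{1-r/m}{1+C\sqrt\rho+C\Delta^D/r}.
$$

The estimator may use data on both sides of $t$ and unlimited computation. Both theorems are governed by the same quantity $\rho$. Define
$$
\theta(\alpha)=6D-2-4D^2\alpha\quad\text{for}\quad\frac1{2D}\le\alpha\le\frac1D,\qquad D=1,2,4,\ldots
$$
The pieces agree at their endpoints, where $\theta(\alpha)=2/\alpha-2$.

**Corollary 1.** Fix $\alpha\in(0,1)$ and $\beta>0$. Let $r\to\infty$ with $m\ge r^2$, $\log m=r^{o(1)}$, $\Delta=r^\alpha$ and $T=\lceil r^\beta\rceil$.

1. If $\beta>\theta(\alpha)$, Algorithm 1 with a suitable fixed $k$ has risk tending to zero in Example 1.
2. If $\beta<\theta(\alpha)$, the optimal risk tends to one. This holds in Example 1, and uniformly over designs of maximum degree at most $2\Delta$.
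3. Suppose that $1/(2D)<\alpha<1/D$ and $0<\beta-\theta(\alpha)\le4D\min(\alpha,2D\alpha-1)$. Then the optimal risk in Example 1 is $r^{-\{\beta-\theta(\alpha)\}/(4D)+o(1)}$, and Algorithm 1 attains this order.

*Proof.* By (2), $\rho\asymp r^{\{\beta-\theta(\alpha)\}/(2D)}$. Apply Theorem 1 with $1/(2D)<\alpha\le1/D$, and Theorem 2 with $1/(2D)\le\alpha<1/D$. In Example 1, the maximum degree exceeds $2\Delta$ with probability at most $2me^{-\Delta/3}\to0$. $\square$

In particular, there is no gap between the statistical and the polynomial-time exponent.

### 3.3 Designs without a degree restriction

**Theorem 3.**

1. For every fixed design with $n$ entries and every estimator,
$$
\mathcal R(\widehat M)\ge1-C\left\{\frac{n\sqrt T\log(2T)}{rm}+\frac rm\right\}.
$$
2. In Example 2 with integer $\Delta\le r$ and $m\ge r^2$, a polynomial-time estimator satisfies
$$
\mathcal R(\widehat M)\le C(\log m)^C\left\{\Big(\frac r{\Delta\sqrt T}\Big)^{1/2}+\frac1\Delta\right\}.
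$$

Under the growth conditions of Corollary 1, a budget of order $r^\alpha m$ entries therefore gives the following threshold exponents for $T$.

| $\alpha$ | 3/4 | 1/2 | 1/3 | 1/4 | 1/8 |
|---|---|---|---|---|---|
| Best fixed design, $2(1-\alpha)$ | 1/2 | 1 | 4/3 | 3/2 | 7/4 |
| Random fixed design, $\theta(\alpha)$ | 1 | 2 | 14/3 | 6 | 14 |

These results determine exponents and leave logarithmic factors open. The risks are averages under Assumption 1. They cannot be made uniform over smooth paths, which include constant matrices.

## 4 Proof of Theorem 1

We may assume that $\rho$ and $r$ are large, since otherwise the zero estimator satisfies the bound. Then $\tau_k\le1/\rho$ is small. Induction gives $\tau_j\le h_j\le3\tau_j$ and $b_j\le h_j^2$ for $j\le k$. It also gives $b_j\le12h_j^2/r$ for $1\le j\le k$.

Write $X=\widetilde O(b)$ if, for each fixed $K$, we have $(\mathbb E\|X\|^q)^{1/q}\le C_K(\log m)^{C_K}b$ for $1\le q\le K\log m$. Such bounds multiply, by Hölder's inequality. They also survive maxima over polynomially many terms in $m$.

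We use two known inequalities for matrices of dimensions at most $m$ and for $q\ge\max(2,\log m)$. For martingale differences, the Schatten-norm inequality of Ricard and Xu (2016) gives
$$
\Big(\mathbb E\Big\|\sum X_u\Big\|^q\Big)^{2/q}\le Cq\sum(\mathbb E\|X_u\|^q)^{2/q}. \tag{5}
$$
For independent centered matrices, Theorem A.1 of Chen, Gittens and Tropp (2012) gives, after dilation and symmetrization,
$$
\Big(\mathbb E\Big\|\sum X_u\Big\|^q\Big)^{1/q}\le C\sqrt q\,v+Cq\big(\mathbb E\max_u\|X_u\|^q\big)^{1/q}, \tag{6}
$$
where $v^2=\max(\|\sum\mathbb EX_uX_u^\top\|,\|\sum\mathbb EX_u^\top X_u\|)$.

Consider a segment of length $d\le2D$. Let $A_1,\ldots,A_d$ be the successive adjacency blocks of $\Omega'$, which are independent. The matrix $\Pi=A_1\cdots A_d$ counts paths, and its entries have a common mean $\bar\pi\asymp\Delta^d/m$. With $Z_{\rm in}$ and $Z_{\rm out}$ the factor matrices of the two end groups, put
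$$
F(s)=\Pi\circ\{Z_{\rm in}(s)Z_{\rm out}(s)^\top\}/\sqrt r .
$$

**Lemma 1.** Let $f_d=\Delta^{d/2}+\Delta^d/\sqrt r$. For $0\le s\le1$, we have $F(0)=\widetilde O(f_d)$ and $F(s)-F(0)=\widetilde O(\sqrt s f_d)$. Moreover,
$$
F(0)-\bar\pi Z_{\rm in}(0)Z_{\rm out}(0)^\top/\sqrt r=\widetilde O\big(\Delta^{d/2}+\Delta^{d-1/2}/\sqrt r\big).
$$

*Proof.* By (6), $A_i-\mathbb EA_i=\widetilde O(\sqrt\Delta)$ and all degrees are $\widetilde O(\Delta)$. So the operator norm and the row and column sums of $\Pi$ are $\widetilde O(\Delta^d)$. Telescoping the product gives $\Pi-\mathbb E\Pi=\widetilde O(\Delta^{d-1/2})$.

Next, $\max_{a,c}\Pi_{ac}=\widetilde O(1)$, by induction on $d$. Indeed, given the first $d-1$ blocks, an entry is a sum of independent Bernoulli variables with weights $\widetilde O(1)$. Its conditional mean is $\widetilde O(\Delta^d/m)$, and $\Delta^d\le r^2\le m$, so the scalar case of (6) applies. It follows that all rows and columns of $\Pi$ and of $\Pi-\mathbb E\Pi$ have Euclidean norm $\widetilde O(\Delta^{d/2})$.

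For a fixed matrix $B$, the matrix $B\circ(Z_{\rm in}Z_{\rm out}^\top)$ is a sum of $r$ independent copies of $X=\operatorname{diag}(g)B\operatorname{diag}(g')$, where $g,g'$ are independent standard Gaussian vectors. The matrices $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are diagonal and contain the squared row and column norms of $B$. Thus (6) bounds the sum by $\widetilde O(\sqrt r\,b+\|B\|)$, where $b$ is the largest row or column norm.

Taking $B=\Pi$ and $B=\Pi-\mathbb E\Pi$ gives the first and last claims. For the increment, write $Z(s)=e^{-s/2}Z(0)+\sqrt{1-e^{-s}}\,G$ with $G$ an independent standard Gaussian matrix, and use bilinearity. $\square$

Let $\mathcal F_s$ be generated by the design, the factors up to time $s$, and the noise strictly before $s$. A statistic $S(s)$ of level $j$, that is, of length $2^j$, uses only times in $[s,s+b_j)$. The next lemma shows that the recursion creates no bias.

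**Lemma 2.** There are deterministic $\chi_j\asymp\sqrt r/h_j$ such that $\mathbb E\{S(s)\mid\mathcal F_s\}=F(s)$ at every level.

*Proof.* Take $s=0$ and $d=2^j$. An entry of $S(0)$ is a sum, over paths $i_0,\ldots,i_d$ through the segment, of
$$
\sum_{t_1,\ldots,t_d}w(t_1,\ldots,t_d)\prod_{l=1}^dY_{i_{l-1}i_l}(t_l), \tag{7}
$$
where the weights $w$ depend only on the level. Put $e_\pm(s)=e^{\pm s/2}$ and $\kappa(s,s')=e^{-|s-s'|/2}$. For signs $\epsilon,\epsilon'$, consider
$$
r^{-(d-1)/2}\sum w(t_1,\ldots,t_d)\,e_\epsilon(t_1)\prod_{l<d}\kappa_l(t_l,t_{l+1})\,e_{\epsilon'}(t_d). \tag{8}
$$
Here each $\kappa_l$ is either $\kappa$ or a *cut*, meaning one of the four kernels $e_\pm\otimes e_\pm$. Let $\Phi_{\epsilon\epsilon'}$ be the value with no cuts. A time shift multiplies (8) by a scalar. For $\Phi_{\epsilon\epsilon'}$ and a shift by $s$, this scalar is $e^{(\epsilon+\epsilon')s/2}$.

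*Any cut makes (8) vanish.* This is vacuous at level zero. In (4), a block of $S$ and a block of $S'$ occupy disjoint time intervals. On such a pair of blocks, the middle kernel has the form $e_\pm\otimes e_\pm$ whether or not it is a cut. The contribution of the pair is therefore a product of two sums of type (8), and by induction a cut in either half makes it zero. If the only cut is the middle one, the sum over all pairs of blocks factorizes. One factor is a multiple of a sum in (3), so it is zero.

*The conditional mean.* The vertices of a path are distinct, so the noise drops out of the conditional mean of (7) and the vertices contribute independently. An endpoint contributes $e_-(s)z(0)$. An interior vertex contributes
$$
\mathbb E\{z(s)z(s')^\top\mid\mathcal F_0\}=\kappa(s,s')I+e_-(s)e_-(s')\{z(0)z(0)^\top-I\}.
$$
The second term is a cut. Hence the conditional mean of (7) is $\Phi_{--}\,x_{i_0i_d}(0)$.

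*Normalization.* We show by induction that we can arrange $\Phi_{--}=1$, with all four values equal to $1+O(h_j)$ after step $j$. At level zero all four equal one. Drop the index $j$ and put $s'_v=s_v+b$. Then
$$
\Phi^{\rm new}_{\epsilon\epsilon'}=\chi r^{-1/2}\big(\Phi_{\epsilon+}\Phi_{-\epsilon'}\Sigma_1+\Phi_{\epsilon-}\Phi_{+\epsilon'}\Sigma_2\big),
$$
where $\Sigma_1$ and $\Sigma_2$ are the sums over $u\le v$ and over $u>v$ of
$$
a_ua_v\exp\{(\epsilon s_u+\epsilon's'_v-|s_u-s'_v|)/2\}.
$$
We have $\sum|a_u|\le C$ and $\sum_{u\le v}a_ua_v=\frac12\sum a_u^2=O(1/\nu)=O(h)$. Thus both sums are $O(h)$. Taylor expansion, $\sum a_u=0$ and $b\le h^2$ give
$$
\Sigma_1+\Sigma_2=\sum_{u,v}a_ua_v\min(s_u,s_v)+O(h^2)
=2b\sum_u\Big(\sum_{v\ge u}a_v\Big)^2+O(h^2)=\tfrac83h+O(h^2).
$$
The last step holds because the tail sums interpolate $0,1,1-\gamma,1,0$ linearly, and $\gamma=3+O(h^2)$. So $\Phi^{\rm new}_{\epsilon\epsilon'}=\frac83\chi r^{-1/2}h\{1+O(h)\}$, and we choose $\chi$ to make $\Phi^{\rm new}_{--}=1$. $\square$

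*Proof of Theorem 1.* Put $v_0=1$ and $v_j=\sqrt r$ for $j\ge1$. We claim that a statistic of length $d=2^j$ is $\widetilde O(v_j\Delta^{d/2})$. At level zero this follows from Lemma 1 and (6).

Suppose the claim holds at a level $j\le k$. Then $f_d\le2\Delta^{d/2}$, because $\Delta^d\le r$. Decompose
$$
\sum_ua_uS(s_u)=\sum_ua_u\{S(s_u)-F(s_u)\}+\sum_ua_u\{F(s_u)-F(0)\}.
$$
By Lemma 2 the first sum consists of martingale differences. By (5), Lemma 1 and $v_j^2/\nu_j\le Ch_j$, the total is $\widetilde O(\sqrt{h_j}\,\Delta^{d/2})$. The same holds for $S'$. Hence (4) is $\widetilde O(\sqrt r\,\Delta^d)$, which proves the claim at level $j+1$.

The same decomposition applied to $H$ gives
$$
H-F(0)=\widetilde O\big(\Delta^D\sqrt{r/L}+\rho^{-1/4}\Delta^{2D}/\sqrt r\big).
$$
Put $H^*=\bar\pi Z_{\rm in}(0)Z_{\rm out}(0)^\top/\sqrt r$. Since $L\asymp\rho^{-1/2}/\tau_k$, Lemma 1 yields
$$
H-H^*=\widetilde O(\varepsilon\Delta^{2D}/\sqrt r),\qquad
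\varepsilon=\rho^{-1/4}+\sqrt r/\Delta^D+\Delta^{-1/2}.
$$
The matrix $H^*$ has rank at most $r$, so the projection $\widehat P$ in step 4 satisfies $\|(I-\widehat P)H^*\|\le2\|H-H^*\|$. The least singular value of $Z_{\rm out}(0)$ is at least $c\sqrt m$, except on an event of probability $e^{-cm}$ whose contribution is negligible. Therefore $(I-\widehat P_U)U(0)$ and $(I-\widehat P_V)V(0)$ are $\widetilde O(\varepsilon\sqrt m)$. Since $\|U(0)\|_F$ and $\|V(0)\|_F$ are $\widetilde O(\sqrt{mr})$,
$$
\|M(0)-\widehat P_UM(0)\widehat P_V\|_F=\widetilde O(\varepsilon m).
$$

For step 5, define $Y(0)$ at all entries by (1), and condition on everything except $\Omega''$. The conditional mean of $\widehat M$ is $\widehat P_UY(0)\widehat P_V$. Its total conditional variance is at most
$$
p^{-1}\max_{i,j}Y_{ij}(0)^2\,\operatorname{tr}\widehat P_U\operatorname{tr}\widehat P_V=\widetilde O(mr^2/\Delta).
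$$
Also $\|\widehat P_U\{Y(0)-M(0)\}\widehat P_V\|_F^2\le Cr\|Y(0)-M(0)\|^2=\widetilde O(rm)$. Both terms are $\widetilde O(m^2/\Delta)$, because $r\Delta\le r^2\le m$. $\square$

## 5 Proof of Theorem 2

We construct a perturbation of the factor path that changes one entry at time $t$ and is hard to detect in the data. A feedback control holds the inner products of nearby vertices almost fixed. A rotation of the Brownian increments, which preserves their law, reduces the work that this control must do.

### 5.1 Feedback weights

Fix a small absolute constant $c_0$, and then a large $Q$ depending on $k$. Put
$$
N=(3\Delta)^D,\qquad \lambda_j=Q\max(1,1/\tau_j),\qquad
\bar\rho=\lambda_kN^2/r^2,\qquad \epsilon=c_0\min(1,\sqrt{\bar\rho}).
$$
By hypothesis we may take $N\le c_0r$. The $\lambda_j$ are nonincreasing and satisfy $\lambda_j^2\ge Q\lambda_{j-1}/r$. Also
$$
N/r\le\sqrt{\bar\rho}\le C(\sqrt\rho+\Delta^D/r). \tag{9}
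$$

Let $A$ be the adjacency matrix of $\Omega$, and put $\Pi_j=(I+A)^{2^j}$. Its entries are nonnegative integers and its row sums are at most $(3\Delta)^{2^j}$. The *level* of a pair $\{a,b\}$, where $a=b$ is allowed, is the least $j\ge0$ with $\Pi_j(a,b)>0$. A pair of level $k+1$ is *heavy* if $\Pi_{k+1}(a,b)\ge N^2/(\epsilon r)$, and *light* otherwise. Define
$$
\lambda_{ab}=\begin{cases}
\lambda_j\Pi_j(a,b)&\text{if the level is }j\le k,\\
\{Q\lambda_k\Pi_{k+1}(a,b)/r\}^{1/2}&\text{if the pair is heavy},\\
0&\text{otherwise}.
\end{cases}
$$
Each vertex lies in at most $\epsilon r$ heavy pairs. So the set $\mathcal N_a=\{b:\lambda_{ab}>0\}$, which contains $a$, satisfies
$$
|\mathcal N_a|\le N+\epsilon r\le2r\min(c_0,\sqrt{\bar\rho}). \tag{10}
$$

**Lemma 3.** Let $w_{ac}=r^{-1}\sum_b\min(\lambda_{ab},\lambda_{bc})$. Then
$$
w_{ac}\le(2k+3)\lambda_{ac}^2/Q+w'_{ac},
$$
where $w'$ is symmetric and nonnegative, with entries at most $\vartheta$ and row sums at most $\vartheta r$, for $\vartheta=C(\sqrt{\bar\rho}+\bar\rho)$.

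*Proof.* First take those $b$ for which $\{a,b\}$ and $\{b,c\}$ both have level at most $k$. Group them by the larger level $i$. In group $i$, both $\Pi_i(a,b)$ and $\Pi_i(b,c)$ are at least one. The minimum of the two weights is at most $\lambda_i$ times their product, and also at most $\lambda_i$ times their sum. The group therefore contributes at most
$$
r^{-1}\lambda_i\min\{\Pi_{i+1}(a,c),\,2N\}.
$$
If $\{a,c\}$ has level $j$, this is zero for $i<j-1$. For $j\le k$, the total is at most
$$
\lambda_{j-1}\Pi_j(a,c)/r+2(k+1)\lambda_j\le(2k+3)\lambda_{ac}^2/Q,
$$
with the first term absent when $j=0$.

At level $k+1$ the total is at most $\lambda_k\Pi_{k+1}(a,c)/r$. For a heavy pair this equals $\lambda_{ac}^2/Q$. For a light pair we include it in $w'$. These light terms are at most $\bar\rho/\epsilon$ and have row sums at most $\bar\rho r$.

The remaining terms are those in which $\{a,b\}$ or $\{b,c\}$ is heavy, and we include them in $w'$. By Cauchy–Schwarz, the heavy weights at any vertex sum to at most $r\sqrt{Q\epsilon\bar\rho}$. Since $|\mathcal N_b|\le r$, these terms add at most $2\sqrt{Q\epsilon\bar\rho}$ to an entry and $2r\sqrt{Q\epsilon\bar\rho}$ to a row sum. $\square$

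### 5.2 The rotation

Regard $z=(z_a)$ as a vector in $\mathbb R^{2mr}$. Let $J=J(z)$ be the Jacobian of the coordinates $x_{ab}$ over unordered pairs with $\lambda_{ab}>0$. Let $\Lambda$ be the diagonal matrix of their weights.

Let $\mathcal G$ be the open set of $z$ for which, at every vertex $a$,

- the matrix $(\langle z_b,z_c\rangle/r)_{b,c\in\mathcal N_a}$ has all eigenvalues in $(1/2,2)$;
- $\|\sum_cw'_{ac}z_cz_c^\top\|<9\vartheta r$.

The factor path $Z(s)$ satisfies
$$
\mathbb P\{Z(s)\notin\mathcal G\text{ for some }s\in[0,1]\}\le m^Ce^{-cr}. \tag{11}
$$
To see this, note that the extreme singular values of $(z_b)_{b\in\mathcal N_a}$ have means within $\sqrt{2c_0r}$ of $\sqrt r$. The matrix with rows $(w'_{ac}/\vartheta)^{1/2}z_c$ has expected norm at most $2\sqrt r$, by Lemma 3 and Chevet's inequality. All these functions of $z$ are 1-Lipschitz. Apply Gaussian concentration on a time grid of mesh $m^{-4}$. Within the grid cells, $Z$ moves by at most one, except with probability $m^Ce^{-cm^2}$.

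The block of $J^\top\eta$ at vertex $a$ is $r^{-1/2}\sum_b(1+\mathbf 1_{a=b})\eta_{ab}z_b$. Hence on $\mathcal G$ the matrix $\Gamma=JJ^\top$ satisfies $I\preceq\Gamma\preceq8I$, and $J^+=J^\top\Gamma^{-1}$ has norm at most one.

**Lemma 4.** For $z\in\mathcal G$ and $\zeta\in\mathbb R^{2mr}$, put $y=J(z)\zeta$. There is a skew-symmetric matrix $K$, continuous in $z$ and linear in $\zeta$, such that the rows $R_e$ of $R=J(\zeta)+J(z)K$ satisfy
$$
\sum_e\lambda_e|R_e|^2\le\frac{C'(k+1)}Q|\Lambda y|^2+C'\vartheta|\zeta|^2,
\qquad\|K\|_F^2\le C'c_0|\zeta|^2 .
$$
Here $C'$ is an absolute constant.

*Proof.* Set $\dot\Gamma=J(\zeta)J^\top+JJ(\zeta)^\top$, and define
$$
B_{ef}=\frac{\lambda_f}{\lambda_e+\lambda_f}\dot\Gamma_{ef},\qquad
\Xi=B\Gamma^{-1}J-J(\zeta).
$$
Since $B+B^\top=\dot\Gamma$, the matrix $\Xi J^\top$ is skew-symmetric. Therefore
$$
K=J^+\Xi-(J^+\Xi)^\top-J^+\Xi J^\top(J^+)^\top
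$$
is skew-symmetric and satisfies $JK=\Xi$. The bounds on $\Gamma$ show that $\|K\|_F$ is at most an absolute multiple of $\|J(\zeta)\|_F$. By (10), $\|J(\zeta)\|_F^2\le8c_0|\zeta|^2$.

For every pair, write $y_{ac}=(\langle z_a,\zeta_c\rangle+\langle\zeta_a,z_c\rangle)/\sqrt r$. Direct differentiation gives
$$
\dot\Gamma_{ab,cd}=r^{-1/2}(\mathbf 1_{b=d}\,y_{ac}+\mathbf 1_{b=c}\,y_{ad}+\mathbf 1_{a=d}\,y_{bc}+\mathbf 1_{a=c}\,y_{bd}).
$$
Since $R=B\Gamma^{-1}J$, we have $|R_e|\le|B_e|$. Thus
$$
\sum_e\lambda_e|R_e|^2\le\sum_{e,f}\min(\lambda_e,\lambda_f)\dot\Gamma_{ef}^2\le16\sum_{a,c}w_{ac}y_{ac}^2 .
$$
Now apply Lemma 3, together with
$$
\sum_{a,c}w'_{ac}y_{ac}^2\le\frac4r\sum_a\zeta_a^\top\Big(\sum_cw'_{ac}z_cz_c^\top\Big)\zeta_a\le36\vartheta|\zeta|^2.\qquad\square
$$

### 5.3 The perturbation and its cost

Fix a row $i$ and a column $i'\notin\mathcal N_i$. At time $t$, let $P$ project onto the orthogonal complement of $\{z_b:b\in\mathcal N_i\setminus\{i\}\}$. Its rank is almost surely $r'=r-|\mathcal N_i|+1$. Given $P$, the vectors $g=Pz_i$ and $g'=Pz_{i'}$ are independent standard Gaussian vectors in its range.

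Define a vector field $v$ whose only nonzero block is
$$
v_i=r^{-3/2}\{|g|^2g'-\langle g,g'\rangle g\}.
$$
This block is orthogonal to $z_b$ for every $b\in\mathcal N_i$, so $Jv=0$. Its Gaussian divergence is
$$
\delta=\langle z_i,v_i\rangle-\operatorname{div}_{z_i}v_i=r^{-3/2}(r'-1)\langle g,g'\rangle .
$$
Consequently,
$$
\mathbb E\delta^2\le1,\qquad\mathbb E|v|^4\le C,\qquad
\mathbb E\langle\nabla x_{ii'},v\rangle=r'(r'-1)/r^2. \tag{12}
$$

Let $\omega=C_1\sqrt{\bar\rho}$, with $C_1$ large. Let $\varsigma$ be the first time $s\ge t$ at which $Z(s)\notin\mathcal G$. Starting from $\zeta_t=v$, solve
$$
d\zeta=(-\tfrac12\zeta+u)\,ds+K\,dW,\qquad u=-\omega\zeta-J^+\Lambda y,\qquad y=J(Z)\zeta,
$$
with $K$ from Lemma 4. From time $\varsigma$ on, set $u=0$ and $K=0$. This is a linear equation in $\zeta$ with bounded adapted coefficients, so it has a solution with finite moments. Let $y^\Omega$ denote the coordinates of $y$ indexed by $\Omega$.

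**Lemma 5.** $\displaystyle\mathbb E\int_t^1|u_s|^2ds+\sum_{l/T\ge t}\mathbb E|y^\Omega_{l/T}|^2\le C\omega$.

*Proof.* Each $x_e$ has a symmetric Hessian and $K$ is skew-symmetric, so the Itô correction in $dy$ vanishes. Before $\varsigma$,
$$
dy=-\{(1+\omega)y+\Lambda y\}\,ds+R\,dW .
$$
Put
$$
\mathcal L=y^\top\Lambda y+\omega|\zeta|^2,\qquad
\mathcal D=|\Lambda y|^2+(\omega+\omega^2)|\zeta|^2,\qquad
\mathcal I=\sum_e\lambda_e|R_e|^2+\omega\|K\|_F^2 .
$$
Choosing $c_0$, $Q$ and $C_1$ in that order, Lemma 4 gives $\mathcal I\le\mathcal D/3$.

We have $2\omega|\langle\zeta,J^+\Lambda y\rangle|\le\omega^2|\zeta|^2+|\Lambda y|^2$. So the drift of $\mathcal L$ is at most $-\mathcal D+\mathcal I$. Its quadratic variation grows at rate at most $4\mathcal L\mathcal I$. Hence the drift of $\mathcal L^2$ is at most $2\mathcal L(-\mathcal D+3\mathcal I)\le0$. Since $\mathcal L_t=\omega|v|^2$ and $|\zeta|$ decreases after $\varsigma$, we obtain
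$$
\mathbb E\int_t^{\varsigma\wedge1}\mathcal D\,ds\le C\omega,\qquad
\sup_{s\in[t,1]}\mathbb E|\zeta_s|^4\le C. \tag{13}
$$
The bound on the control follows from $|u|^2\le2\mathcal D$.

For the sum, let $\phi(s)=\mathbb E[|y_s^\Omega|^2\mathbf 1_{s<\varsigma}]$, with $\phi(s)=0$ for $s\le t$. Every observed entry has weight $\lambda_0\ge\sqrt T$. Thus, before $\varsigma$, we have $T|y^\Omega|^2\le\mathcal D$, and the drift of $|y^\Omega|^2$ is at most $\mathcal I$. Compare $\phi(l/T)$ with its average over the preceding interval of length $1/T$. This gives
$$
\sum_l\phi(l/T)\le T\int_t^1\phi(s)\,ds+\mathbb E\int_t^{\varsigma\wedge1}\mathcal I\,ds\le C\omega .
$$
After $\varsigma$, use $|y^\Omega|\le C|Z||\zeta|$. By Hölder's inequality, (11) and (13), these times contribute at most $Tm^Ce^{-cr}$. The hypothesis on $\log(mT)$ makes this at most $C/r\le C\omega$. $\square$

### 5.4 The information inequality

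By reversibility, the path before $t$ is an Ornstein–Uhlenbeck process run backward from $Z(t)$. It is driven by a Brownian motion $\widetilde W$, and $Z(t)$, $W$ and $\widetilde W$ are independent. Repeat the construction in that direction, with the same $v$ and a control $\widetilde u$. Put
$$
\mathcal S_0=\delta+\int\langle u,dW\rangle+\int\langle\widetilde u,d\widetilde W\rangle .
$$
Let $\Psi$ be a smooth function of the vectors $Z(l/T)$ whose derivatives grow at most polynomially. We claim that
$$
\mathbb E\sum_l\langle\nabla_l\Psi,\zeta_{l/T}\rangle=\mathbb E[\Psi\mathcal S_0]. \tag{14}
$$

For $s\ge t$,
$$
\zeta_s=e^{-(s-t)/2}v+\int_t^se^{-(s-s')/2}(u\,ds'+K\,dW),
$$
and a similar formula holds for $s\le t$. The terms containing $v$ give $\mathbb E[\Psi\delta]$, by Gaussian integration by parts in $z_i(t)$.

For the other terms we use the duality formula $\mathbb E[G\int\langle\eta,dW\rangle]=\mathbb E\int\langle\mathsf D_sG,\eta_s\rangle ds$. It holds for smooth functionals $G$ and adapted square-integrable $\eta$, where $\mathsf D$ is the Malliavin derivative (Nualart, 2006, Section 1.3). Here $\mathsf D_s\Psi=\sum_lc_l(s)\nabla_l\Psi$, with $c_l(s)=e^{-(l/T-s)/2}\mathbf 1_{l/T>s}$. So the terms containing $u$ give $\mathbb E[\Psi\int\langle u,dW\rangle]$. The terms containing $K$ give
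$$
\mathbb E\int_t^1\Big\langle K_s,\ \sum_{l,l'}c_l(s)c_{l'}(s)\nabla_l\nabla_{l'}\Psi\Big\rangle ds=0,
$$
because the second matrix is symmetric. The backward terms are treated in the same way, which proves (14).

Now define
$$
\mathcal S=\mathcal S_0-\sigma^{-1}\sum_l\langle\xi_l,y^\Omega_{l/T}\rangle,
$$
where $\xi_l$ is the noise vector at time $l/T$. The four terms of $\mathcal S$ are orthogonal. By (12) and Lemma 5, $\mathbb E\mathcal S^2\le1+C\omega$.

Let $\psi(Y)$ be smooth and compactly supported. Apply (14) conditionally on the noise, and then integrate by parts in the noise:
$$
\mathbb E[\psi\mathcal S_0]=\mathbb E\sum_l\langle\nabla_l\psi,y^\Omega_{l/T}\rangle
=\sigma^{-1}\mathbb E\Big[\psi\sum_l\langle\xi_l,y^\Omega_{l/T}\rangle\Big].
$$
Thus $\mathbb E[\psi\mathcal S]=0$. By density, this holds for every square-integrable $\psi(Y)$.

On the other hand, (12) and (14) give $\mathbb E[M_{ii'}(t)\mathcal S]=r'(r'-1)/r^2$. By Cauchy–Schwarz and (10),
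$$
\mathbb E\{\widehat M_{ii'}-M_{ii'}(t)\}^2\ge\frac{(1-|\mathcal N_i|/r)^4}{1+C\omega}\ge\frac1{1+C\sqrt{\bar\rho}} .
$$
This holds for all but at most $r$ entries of each row. Summing over entries and using (9) proves Theorem 2. $\square$

## 6 Proof of Theorem 3

*Part 1.* Write $M=M(t)$. Each observed series has signal covariance $\Sigma=(e^{-|l-l'|/T})_{l,l'}$. Subadditivity of entropy and the Gaussian maximum entropy property give
$$
I(M;Y)\le\tfrac n2\log\det(I+\sigma^{-2}\Sigma).
$$
Let $P$ project onto the vectors that are constant on consecutive blocks of $\lceil\sqrt T\rceil$ times, the last block possibly shorter. Both $\operatorname{rank}P$ and $\operatorname{tr}\{(I-P)\Sigma\}$ are $O(\sqrt T)$, and $\|\Sigma\|\le T+1$. Fischer's determinant inequality then gives $I(M;Y)\le Cn\sqrt T\log(2T)$.

Let $\mathcal E=\{\|M\|\le9m/\sqrt r\}$, whose complement has probability at most $2e^{-m/2}$. Put $X=\mathbb E[M\mathbf 1_{\mathcal E}\mid Y]$. Then $\|X\|\le9m/\sqrt r$ and $\|X\|_F\le9m$. For $\mu=r/(13m)$ and an independent copy $M'$ of $M$,
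$$
\mathbb E_{M'}e^{\mu\langle M',X\rangle}=\det(I-\mu^2XX^\top/r)^{-r/2}\le e^{81\mu^2m^2}.
$$
The variational formula for relative entropy yields $\mathbb E\langle M,X\rangle\le I(M;Y)/\mu+81\mu m^2$. The optimal risk equals $1-m^{-2}\mathbb E\langle M,\mathbb E[M\mid Y]\rangle$. Replacing $\mathbb E[M\mid Y]$ by $X$ changes it by at most $Ce^{-cm}$, which proves the claim.

*Part 2.* Put $\rho_0=\Delta\sqrt T/r$. We may assume that $\rho_0$ and $r$ are large, and we again take the target time to be zero. Set
$$
\nu=\lceil\sqrt T\rceil,\qquad b=\nu/T,\qquad
L=\lceil(r/\Delta)\min(\sqrt{\rho_0},r)\rceil,\qquad\eta=2bL .
$$
Then $\eta\le8\rho_0^{-1/2}$ and $L\Delta\le2m$.

Let $Y_*$ be the data in the $\Delta$ full columns, and let $V_*$ be their factors. For $0\le u<L$, put $s_u=2ub$ and $B_u=\sum_sa(s)Y_*(s_u+s)$. The weights are $a(s)=-e^{-b}/\nu$ at grid points in $[0,b)$ and $a(s)=1/\nu$ at grid points in $[b,2b)$. Thus $\sum_sa(s)e^{-s}=0$.

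Write $U(s_u+s)$ as $e^{-s/2}U(s_u)$ plus its innovation. Then
$$
\sqrt r\,B_u=U(0)G_u^\top+\{U(s_u)-U(0)\}G_u^\top+\sqrt r\,E_u,\qquad
G_u=\sum_sa(s)e^{-s/2}V_*(s_u+s),
$$
where $E_u$ collects the innovations of $U$ and the noise. Concatenate these matrices over $u$, and consider the three terms in turn.

The weights cancel $V_*(s_u)$ in $G_u$. So the stacked $L\Delta\times r$ matrix $G$ has independent Gaussian entries with a common variance of order $b$. Its singular values are of order $\sqrt{bL\Delta}$, except on an event of probability $2e^{-cr}$ that contributes $O(1/\Delta)$ to the risk.

Given $V_*$, the rows of the second term are independent Gaussian vectors. For a unit vector $(x_u)$, the identity $z(s)-z(0)=W(s)-\frac12\int_0^sz$ and summation by parts give
$$
\operatorname{Var}\sum_u\langle z(s_u)-z(0),G_u^\top x_u\rangle
\le C\eta\max_v\Big|\sum_{u\ge v}G_u^\top x_u\Big|^2\le C\eta\|G\|^2 .
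$$
The second term is therefore $\widetilde O(\sqrt{\eta m\,bL\Delta})$.

Given $V_*$, the rows of all the $E_u$ are independent Gaussian vectors, and their covariance matrices have norm $\widetilde O(b)$. So the third term is $\widetilde O(\sqrt{rbm})$.

Let $\widehat P_U$ project onto the $r$ leading left singular vectors of $(B_0,\ldots,B_{L-1})$. As in Section 4, off the exceptional event,
$$
(I-\widehat P_U)U(0)=\widetilde O\Big(\sqrt m\,\big\{\sqrt\eta+\sqrt{r/(L\Delta)}\big\}\Big),
$$
and $\eta+r/(L\Delta)\le9\rho_0^{-1/2}+1/r$. Construct $\widehat P_V$ from the full rows in the same way. Finally, apply step 5 of Algorithm 1 with the random part of the design as $\Omega''$ and $p=\Delta/m$. The analysis of that step in Section 4 applies unchanged and gives the stated bound. $\square$
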